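# On the complexity of predicting Social Balance on general networks (with an application to XOR-SAT)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triad dynamics of Antal, Krapivsky and Redner repairs the imbalanced triangles of a signed network at random, according to a parameter $p$. We ask whether its outcome and its convergence time, from uniformly random initial signs, can be determined from the network. Our results are:

1. For every fixed $0<p<1/3$ it is PSPACE-hard to predict whether two given individuals end up as friends, even when the answer is almost certain and the network has bounded treewidth.
2. In the same setting it is PSPACE-hard to approximate the median time to social balance within a factor $2^{m^{1/14}}$, where $m$ is the number of edges. For these $p$, no Cheeger-type parameter characterizes this time unless PSPACE collapses to the polynomial hierarchy.
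3. For rational $p$ the corresponding promise problems are PSPACE-complete when $p<1/3$, and solvable in randomized polynomial time when $p\ge 1/2$.

The hardness results carry over to the random walk algorithm for 3-XOR-SAT, provided it has a fixed bias, however small, towards one truth value.

## 1 Introduction

Can the long-run behavior of a discrete dynamical system be predicted without running it? Often it cannot. PSPACE-complete problems arise for sequential dynamical systems [3], for synchronous opinion diffusion on directed networks [6], for evolutionary games on graphs [11], and for Markov chains specified by circuits [4].

We study this question for the *triad dynamics* of Antal, Krapivsky and Redner [1], a dynamic version of Heider's balance theory [10]. On complete graphs they found a transition at $p=1/2$ between slow and fast convergence. Radicchi et al. [14] considered random graphs and related the dynamics to XOR-SAT. Chatterjee et al. [5] analyzed related rules on complete graphs and pointed to general networks as an open direction.

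The closest earlier work is that of Istrate [12]. He showed that recurrence for the nondeterministic dynamics is decidable in polynomial time on a large class of networks. For $p=1/3$, when each edge lies in two triangles, he bounded the convergence time in terms of a Cheeger constant. Istrate, Bonchiş and Marin [13] extended such bounds to classes of hypergraphs. These results suggest a program: describe the dynamics on an arbitrary network through structural parameters of that network.

We show that for $p<1/3$ this program cannot be completed, unless PSPACE collapses to the polynomial hierarchy. On a suitable network, and from random signs, the dynamics carries out an arbitrary polynomial-space computation (Theorem 1). NP-hardness would not suffice for this conclusion, since Cheeger constants are themselves NP-hard to compute. The static problem of finding a nearest balanced state is NP-hard [2], but we know of no earlier hardness result for the dynamics. Our networks have bounded treewidth and unbounded degrees. The range $1/3\le p<1/2$ remains open.

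The difficulty is that the model offers little to program with. Edges have no weights or directions, all constraints are linear, every update is noisy, and we do not choose the initial state. We obtain directed, nonlinear interactions from a separation of exponential time scales, in the spirit of Freidlin and Wentzell [8]. Our basic component imitates the one-dimensional biased voter model [15], and we control it by drift arguments [9].

A second motivation comes from satisfiability solving. Predicting the output of a simple algorithm can be much harder than solving its input problem, as is known for the simplex method [7]. Theorem 3 shows this for biased local search on linear equations modulo 2.

## 2 Preliminaries

**Definition 1.** A *state* of a graph $G$ gives each edge a sign. A triangle is *imbalanced* if it has an odd number of negative edges. A state is *balanced* if no triangle is imbalanced. Let $0<p<1$ and $q=(1-p)/2$. In one step of the *triad dynamics* a uniformly chosen imbalanced triangle *fires*, flipping exactly one of its edges:

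- If it has one negative edge, this edge is chosen with probability $p$, and each positive edge with probability $q$.
- If it has three negative edges, each is chosen with probability $1/3$.

The initial state is uniformly random. We write $T(G)$ for the number of steps until a balanced state is reached.

**Definition 2.** We consider two promise problems, in which $m$ is the number of edges of $G$.

- OUTCOME: given $G$ and an edge $e$, decide whether $e$ ends up negative with probability at least $2/3$ or at most $1/3$.
- TIME: given $G$ and $t$ in binary, decide whether $\Pr[T(G)\ge 2^{m^{1/13}}t]\ge 2/3$ or $\Pr[T(G)\le t]\ge 2/3$.

In the proof of Theorem 1 we use continuous time. Each triangle has a rate-one Poisson clock and fires when its clock rings, if it is imbalanced. The jump chain is the triad dynamics. The generator is denoted by $\mathcal L$.

## 3 The complexity of prediction

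**Theorem 1.** *Fix $0<p<1/3$. For every language $A$ in PSPACE, a polynomial-time algorithm maps each word $z$ to graphs $G,G'$, an edge $e$ of $G$ and an integer $t$, such that with probability $1-o(1)$ as $|z|\to\infty$:*

1. *On $G$, the edge $e$ ends up negative if $z\in A$, and positive otherwise.*
2. *$T(G')\ge 2^{m^{1/13}}t$ if $z\in A$, and $T(G')\le t$ otherwise. Here $m$ is the number of edges of $G'$.*

*The treewidth of both graphs is bounded by an absolute constant.*

Sections 4–9 contain the proof. We first draw the consequences.

**Theorem 2.** *Let $p\in(0,1)$ be fixed and rational.*

1. *If $p\ge1/2$, then OUTCOME and TIME are solvable in randomized polynomial time.*
2. *If $p<1/3$, both are PSPACE-complete.*
3. *Let $p<1/3$. Suppose a graph parameter, computable in polynomial time with an oracle from the polynomial hierarchy PH, approximates the median of $T(G)$ within a factor $2^{m^{1/14}}$ for all $G$. Then PH = PSPACE.*

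Part 3 covers Cheeger constants and their hypergraph variants, which are computable with an NP oracle.

**Proof.** The number $X$ of negative edges changes by $\pm1$ at each step, and decreases with probability at least $p$. If $p\ge1/2$, then $(m-X)^2$ grows by at least one in expectation at each step. So $E[T(G)]\le m^2$, and simulation solves both problems.

For any $p$ we have $E[T(G)]\le mp^{-m}$. Both problems therefore reduce to approximating entries of a power of the transition matrix, with the exponent given in binary. Recursive squaring with polynomially many bits of precision does this in polynomial space. Hardness and part 3 follow from Theorem 1. ◇

From now on $p<1/3$, so that $\theta=q/p>1$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. We will simulate a machine with $n$ tape cells. Let $N$ be a sufficiently large constant multiple of $n$, and put
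$$L=N^{10},\qquad K=L^5,\qquad r=L^{1/2},\qquad \Lambda=\theta^L .$$
We write $a\lesssim b$ for $a\le b\exp(O(L^{9/10}))$. The hidden factor is negligible compared with any fixed positive power of $\Lambda$. "W.h.p." means with probability $1-o(1)$ as $n\to\infty$.

## 4 Computing with unreliable rules

Fix a deterministic Turing machine with tape alphabet $\{0,1\}$ such that every language in PSPACE reduces to its acceptance problem on tapes of $n\ge|z|$ cells. We may assume that on these tapes it stays within the $n$ cells, moves its head at every step, and halts at cell 1.

We describe its run by Boolean *program variables*: the content $x_i$ of cell $i$, a variable $y_{i,s}$ saying that the head is at $i$ in state $s$, and flags $u_{i,s,a}$, initially false. Suppose that in state $s$, reading $a$ at cell $i$, the machine writes $a'$, enters state $s'$ and moves to cell $i'$. With $u=u_{i,s,a}$, we use five *instructions*:

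1. If $y_{i,s}$, $x_i=a$, and all flags of cells $i-1,i,i+1$ are false, make $u$ true.
2. If $u$, make $y_{i,s}$ false.
3. If $u$ and $\neg y_{i,s}$, make $x_i=a'$.
4. If $u$, $\neg y_{i,s}$ and $x_i=a'$, make $y_{i',s'}$ true.
5. If $u$ and $y_{i',s'}$, make $u$ false.

An instruction $I$ makes one literal $\ell_I$ true. Its *guard* consists of the literals in its condition, together with $\neg\ell_I$. It is *enabled* if its guard holds. Exactly one instruction is enabled at each point of the run, and none at the end. The run has length $2^{O(n)}\lesssim1$. The variable $\mathrm{acc}=y_{1,\mathrm{accept}}$ becomes true, and stays true, exactly when the machine accepts.

Add a *gate* variable $g_I$ for each instruction. The *initial literals* are those describing the initial configuration, together with all $\neg g_I$. Add also three *batteries* $B_0,B_1,B_2$, with *lives* $5,7,7$. A *signal* is a literal or a battery, and each signal is true or false.

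A *rule* $\alpha\to\beta$ joins two signals and has a *delay*, equal to 4 or 6. We use these rules:

| Rule | Delay |
|---|---|
| $B_0\to\ell$, for each initial literal $\ell$ | 4 |
| $B_1\to g_I$ and $B_2\to g_I$ | 6 |
| $\neg\ell\to\neg g_I$, for each $\ell$ in the guard of $I$ | 4 |
| $g_I\to\ell_I$ | 6 |
| Optional *feedback*: $\mathrm{acc}\to B_1$ and $\mathrm{acc}\to B_2$ | 4 |

**Definition 3.** A *rule process* updates the variables and batteries randomly, in *rounds*, until all batteries are false. Conditionally on the past, each round satisfies:

- **(a)** If $\alpha\to\beta$ has delay $j$, $\alpha$ is true and $\beta$ is false, then $\beta$ becomes true with probability $\gtrsim\Lambda^{-j}$.
- **(b)** A false signal $\beta$ becomes true with probability $\lesssim\Lambda^{-j}$. Here $j$ is the least delay of a rule $\alpha\to\beta$ with $\alpha$ true, and $j=8$ if there is no such rule.
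- **(c)** A true battery of life $k$ becomes false with probability both $\lesssim\Lambda^{-k}$ and $\gtrsim\Lambda^{-k}$. If $B_1,B_2$ are true, they both become false with probability $\lesssim\Lambda^{-8}$.

**Proposition 1.** *Start a rule process with all batteries true and arbitrary values of the variables. Then w.h.p.:*

1. *If there is no feedback, or the machine rejects, the process stops within $\Lambda^{7.1}$ rounds, and $\mathrm{acc}$ then gives the answer of the machine.*
2. *If there is feedback and the machine accepts, the process lasts at least $\Lambda^{7.5}$ rounds.*

**Proof.** Consider the first $\Lambda^{7.5}$ rounds. By (b), w.h.p. no signal becomes true without a rule from a true signal, and we assume this. By (c), w.h.p. $B_1$ and $B_2$ stay true for $\Lambda^{6.5}$ rounds, and $B_0$ becomes false between rounds $\Lambda^{4.5}$ and $\Lambda^{5.5}$. It then stays false.

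No rule of delay 4 points to a non-initial literal. So w.h.p. no such literal becomes true in the first $\Lambda^{5.5}$ rounds. By (a), w.h.p. all initial literals are true by round $\Lambda^{4.5}$. Thus the variables have their initial values when $B_0$ expires.

Call a round *risky* if it starts with some $g_I$ true and $I$ not enabled. Such a round makes $g_I$ false with probability $\gtrsim\Lambda^{-4}$. In expectation, gates become true $\lesssim\Lambda^{7.5-6}$ times. Hence the expected number of risky rounds is $\lesssim\Lambda^{5.5}$. After $B_0$ expires, a change of a program variable that does not execute an enabled instruction requires a risky round, and has probability $\lesssim\Lambda^{-6}$ in that round. W.h.p. there is no such change.

While $B_1$ is true, an enabled instruction waits $\lesssim\Lambda^6$ rounds in expectation for its gate to become true. The gate stays true until the instruction is executed, which takes another $\lesssim\Lambda^6$ rounds. So w.h.p. the run is complete by round $\Lambda^{6.5}$.

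In case 1 no battery is revived, and (c) gives the claim. In case 2, batteries expire $\lesssim\Lambda^{0.5}$ times in expectation. By feedback, the expected number of rounds with $\mathrm{acc}$ true and exactly one of $B_1,B_2$ true is $\lesssim\Lambda^{4.5}$. The probability that both are ever false is therefore, apart from the events already excluded, $\lesssim\Lambda^{4.5-7}+\Lambda^{7.5-8}$. ◇

## 5 The network

**Definition 4.** A *page* on an edge $e$ is a pair of edges joining the ends of $e$ to a new vertex. A *negative pin*, or *book*, on $e$ consists of $K$ pages. A *positive pin* on $e$ consists of $K$ pages, with a book on each of their $2K$ edges. A pinned edge is *wrong* if its sign differs from that of its pin.

**Definition 5.** A *fan* consists of a path, its *rim*, and an apex joined to all rim vertices. The edges at the apex are *spins*, and the triangles of the fan are *bonds*. Every rim edge carries a pin. A bond is a *joint* if its rim edge has a negative pin, and *ordinary* otherwise. The joints divide the spins into *segments*. The length of a segment is its number of spins.

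The network has three kinds of fans. Some of their ordinary bonds are designated as *inlets* and *outlets*.

**Variables.** Each program or gate variable $x$ has a fan with segments $Y_x,M_x,M_{\neg x},Y_{\neg x}$, in this order, of lengths $8L,16L,16L,8L$. The *literal joint* $J_\ell$ lies between $Y_\ell$ and $M_\ell$. The remaining joint is *central*. The outlet of $\ell$ is the bond of $Y_\ell$ next to $J_\ell$. The inlet of $Y_\ell$ is its outermost bond. The inlet of $M_\ell$ lies $4L$ bonds from $J_\ell$.

**Batteries.** A battery $B$ of life $k$ has a fan with two segments of length $(16+k)L$ and a joint $J_B$. Its outlet is a bond next to $J_B$. Each of the two segments has an inlet $16L$ bonds from $J_B$.

The *stores* of a signal are $M_\ell$ for a literal $\ell$, and both segments for a battery.

**Cables.** A cable is a fan with one segment. Its first rim edge is identified with that of an outlet, and its last rim edge with that of an inlet. A shared rim edge has a single pin. The last edge at the apex carries a book and is not counted as a spin. We add:

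- a cable of length $16L$ from each battery to each $Y_\ell$;
- for each rule $\alpha\to\beta$ of delay $j$, a cable from $\alpha$ to each store of $\beta$, of length $(8+j)L$ if $\alpha$ is a literal and $(16+j)L$ if $\alpha$ is a battery.

Let $G$ be the network without feedback and $G'$ the network with feedback. Their only triangles are the bonds and those added by pages. There are at most $N$ segments and joints, at most $L^2$ spins and bonds, and $O(L^{12})$ edges.

To bound the treewidth, call the rim vertices of inlets and outlets *terminals*. Each tape cell has $O(1)$ program and gate variables. Each cable involves a battery, or joins variables of equal or neighboring cells. Take a path of bags, each containing the terminals of the batteries and of two consecutive cells. Every fan has treewidth 2 and meets other fans only in its terminals, which lie in one bag. Attaching the fans and then the pages keeps the width bounded.

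Two spins are *adjacent* if they lie in the same bond, or in bonds with the same rim edge. All distances refer to this adjacency. The following lower bounds are in units of $L$, up to $O(1)$ spins. They hold because a path between two variable or battery fans must traverse a whole cable.

| From | To | Distance at least |
|---|---|---|
| $J_\ell$ | a store it does not bound | $8+j$ if a rule of delay $j$ leads there from $\ell$; otherwise 16 |
| $J_B$ | a store it does not bound | $16+j$ if a rule of delay $j$ leads there from $B$; otherwise 24 |
| a central joint | a store it does not bound | 24 |
| any joint | a segment $Y_\ell$ it does not bound | 16 |
| a joint other than $J_B$ | a free end of the fan of $B$ | 16 for literal joints; otherwise 24 |
| a variable or battery fan | another such fan | 12 |

**Definition 6.** A bond is *faulty* if one of its pinned edges is wrong. A *wall* is an ordinary bond whose spins differ, or the last bond of a cable when its only spin is positive. A joint is a *conflict* if both its spins are negative, and a *clash* if both are positive.

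A non-faulty bond is imbalanced exactly when it is a wall, a conflict or a clash.

The intended behavior is as follows. Walls drift so as to enlarge negative regions. Thus a positive segment tends to turn negative when disturbed, and a conflict makes itself felt at distance $dL$ at rate about $\Lambda^{-d}$. A battery is a long-lived conflict that occasionally disturbs each $Y_\ell$. If $Y_\ell$ is positive, this creates a conflict at $J_\ell$ lasting about $\Lambda^8$. That conflict crosses a cable of length $(8+j)L$ with probability about $\Lambda^{-j}$.

## 6 Drift estimates

Fix $\omega$ with $1/2<\omega<q/(p+q)$, which is possible because $p<1/3$. For a book on $e$, let
$$W_e=\mathbf 1[e\text{ wrong}]+\omega\cdot\#\{\text{pages whose two edges have equal signs}\}.$$
For a positive pin let $W_e=\mathbf 1[e\text{ wrong}]+\mu\sum_aW_a$, summing over its $2K$ books. We take $\mu=1/4$ unless stated otherwise. A state is *sound* if $W_e\le 3\omega K/4$ for every book. The *own moves* of a pin are the firings of the triangles that it adds.

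**Proposition 2.** *In a sound state, for any $\mu\in[C/K,1/4]$, the own moves of a pin contribute at most*
$$-c\,\big(K\,\mathbf 1[e\text{ wrong}]+W_e\big)\tag{1}$$
*to $\mathcal LW_e$.*

*Moreover, let $\mu=1/4$, and let $W$ be either the potential of one book or the sum of $W_e$ over all pinned edges of bonds. Suppose that, until some stopping time, the state is sound and other triangles flip the pinned edges concerned at total rate at most $\rho$, where $\rho\ge 1$. Then for a constant $\gamma>0$, the probability that $W$ reaches $x$ before the stopping time and before time $t$ is at most*
$$\big(\exp(\gamma W(0))+t\exp(C\rho)\big)\exp(-\gamma x).\tag{2}$$

**Proof.** Let $D$ be the number of imbalanced triangles of the pin. In a book, such a triangle contributes

- $p-2q\omega$, if $e$ is negative and both page edges are positive;
- $(1-2\omega)/3$, if all three edges are negative;
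- $(p+q)\omega-q$, if $e$ is positive and the page edges differ.

All three numbers are negative. If $e$ is wrong then $D\ge K/4$, and otherwise $D\ge W_e$. This gives (1), with $D$ added inside the bracket.

In a positive pin, let $k$ page edges be wrong. If $e$ is wrong, each page without a wrong edge contributes $-(1-2\mu)/3\le-1/6$. The pages with a wrong edge contribute at most $k$ in total. The books contribute at most $-c\mu\big(Kk+\sum_a(W_a+D_a)\big)$. For $c\mu K\ge2$ this gives (1). For $\mu=1/4$ we may again add $D$ inside the bracket.

Jumps of $W$ have size at most one. So for small $\gamma$, with $D$ now summed over the pins concerned,
$$\mathcal L\exp(\gamma W)\le\exp(\gamma W)\big(-\gamma c(W+D)+\gamma^2D+2\gamma\rho\big)\le\exp(C\rho).$$
Optional stopping gives (2). ◇

Every edge that carries a book lies in just one other triangle. W.h.p. all books start with $W_e\le0.6\,\omega K$. By (2), w.h.p. the state stays sound until time $\Lambda^{30}$, which exceeds all the times we need. **From now on we suppress every move that would lead to an unsound state.** Such a move only raises the potentials, so upper bounds on their drifts remain valid.

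Let $1<\lambda<\theta$, and let $f$ be a positive function on spins with $f(s)\le\lambda f(s')$ for adjacent $s,s'$. For a bond $b$, let $f(b)$ be the maximum of $f$ on its spins, and let $W_b$ be the sum of $W_e$ over its pinned edges. Define
$$V_f=\sum_{s\text{ positive}}f(s)+\kappa\sum_bf(b)W_b .$$

**Proposition 3.** *If $C/K\le\kappa\le c(\theta-\lambda)/N$, then for any $\mu\in[C/K,1/4]$,*
$$\mathcal LV_f\le\sum_{J\text{ conflict}}f(J)-c(\theta-\lambda)\sum_{b\text{ wall or clash}}f(b)-c\kappa\sum_bf(b)\big(K\,\mathbf 1[b\text{ faulty}]+W_b\big).\tag{3}$$

**Proof.** A non-faulty wall flips its positive spin $s$ at rate $q$, and its negative spin, if any, at rate $p$. Together these contribute at most $-p(\theta-\lambda)f(s)$. A non-faulty clash flips each of its spins at rate $q$. When a bond $b$ flips a pinned edge, $V_f$ grows by at most $\kappa N\lambda f(b)$, which these negative terms absorb.

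A conflict or a faulty bond contributes at most $f(b)$. The own moves of the pins give the last sum, by (1). Since $\kappa K\ge C$, half of that sum absorbs all terms belonging to faulty bonds. ◇

Let $Z$ be a set consisting of negative spins and of entire positive segments. Assume that none of these segments is a cable and no two of them meet at a joint. Take
$$\lambda=\theta^{1-1/L},\qquad\kappa=L^{-2},\qquad f=\lambda^{-\mathrm{dist}(\cdot,Z)}.$$
Let $V_Z$ be $V_f$ with the terms $f(s)$ of those positive segments deleted, and let $\varphi_Z=\sum_{J\text{ conflict}}f(J)$. Note that $\lambda^{-dL}=O(\Lambda^{-d})$ for fixed $d$.

**Proposition 4.** *Let $\tau_Z$ be the first time a spin of $Z$ flips. For every stopping time $\tau$,*
$$\Pr[\tau_Z\le\tau]\le CL\Big(V_Z(0)+E\int_0^{\tau\wedge\tau_Z}\varphi_Z\,dt\Big).$$

**Proof.** Before $\tau_Z$, inequality (3) also holds for $V_Z$. Indeed, no wall contains a deleted spin, and a clash contains at most one. A bond that can flip a spin of $Z$ has $f(b)=1$, and is a conflict, a wall, a clash or faulty. By (3), such flips occur at rate at most $CL(\varphi_Z-\mathcal LV_Z)+\varphi_Z$. Integrate up to $\tau\wedge\tau_Z$ and use $V_Z\ge0$. ◇

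We will use repeatedly that a joint bounding a positive segment of $Z$ cannot be a conflict before $\tau_Z$.

## 7 Transitions between clean states

**Definition 7.** A state is *clean* if there are no walls and all $W_e$ vanish. An *excursion* runs from a clean state to the next jump into a clean state.

In a clean state each segment has a single sign, and all cables are negative. Balanced states are clean, by (1).

Any prescribed legal move is the next move with probability at least $L^{-C}$. By (1), a pin with $W_e>0$ has an own move that lowers $W_e$, necessarily by at least a constant. So $O(W_e)$ prescribed moves bring $W_e$ to zero.

**Proposition 5.** *From any state, the expected time to reach a clean state is at most $\exp(L^{1/4})$.*

**Proof.** Apply (3) with $\lambda=\sqrt\theta$, $\kappa=c/N$ and $f(s)=\min\{1,\lambda^{d(s)-R}\}$, where $d(s)$ is the distance to the nearest joint. Conflicts contribute at most $N\lambda^{-R}$. For a suitable $R=O(\log N)$ we get $\mathcal LV_f\le-N\lambda^{-R}$, unless every wall is within distance $R$ of a joint and $\sum_bW_b\le CN^2$. Since $V_f\le L^C$, such a state is reached in expected time at most $L^C$.

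Now bring all $W_e$ to zero, using $O(N^2)$ moves. Each segment is constant apart from its first and last $R$ spins. Make it constant by letting its walls fire, working from the inside outwards. This takes $O(NR)$ moves. The whole sequence has probability $\exp(-O(L^{1/5}\log L))$. If it fails, we start again. ◇

**Proposition 6.** *From a clean state, each of the following is the net effect of the next excursion on the segments with probability at least $\exp(-L^{7/10})\Lambda^{-d}$.*

- **(i)** *If there are clashes: at each clash, the shorter segment turns negative (the first one, in case of a tie). Here $d=0$.*
- **(ii)** *If there is no clash, and a segment $S$ of length $dL$ has a conflict at exactly one end: $S$ turns positive.*
- **(iii)** *If there is no clash, $J_\alpha$ is a conflict, and a cable of length $dL$ leads from $\alpha$ to a positive segment $S$: $S$ turns negative.*

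**Proof.** In cases (ii) and (iii) we create a wall and carry it against its drift. In cases (i) and (iii) we then let segments turn negative.

*Step 1: creating the wall.* In case (ii), let the conflict flip its spin in $S$, and put $S'=S$. In case (iii), let $S'$ be the cable and prescribe five moves:

1. $J_\alpha$ flips the spin it shares with the outlet.
2. The outlet flips its rim edge.
3. The first bond of the cable flips its first spin.
4. The pin restores the rim edge.
5. The outlet flips its positive spin back.

In both cases the only net change is that the first spin of $S'$ is positive. Let $\mathcal A$ be the set of conflicts at this moment.

*Step 2: carrying the wall.* Consider a modified chain in which the wall of $S'$, when not faulty, flips its positive spin at rate $p$ and its negative spin at rate $q$. Run it until the wall vanishes or reaches the last bond of $S'$, for at most time $L^2$. We also stop at any of three accidents, each of which has probability $o(1)$.

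- *A faulty bond fires.* Bonds flip a pinned edge at rate at most $N$. By (1), the edge is wrong for expected time $O(NL^2/K)$. Summing over bonds, the expected total faulty time is $O(N/L)$.
- *The $r$-th spin of a segment, counted from a joint in $\mathcal A$, flips.* Until an accident, the only spins outside $S'$ that change are the first $r-1$ on either side of these joints. Give the $i$-th one weight $\theta^{i/2}$, for $i\le r$. The total weight of the positive ones has drift $O(N)$, since walls contribute negatively. So this accident has probability $O(NL^2\theta^{-r/2})$.
- *The sum of the $W_e$ over pinned edges of bonds reaches $CNr$.* Until an accident, at most $3Nr$ non-faulty bonds are imbalanced, so (2) applies.

The wall performs a random walk with forward bias. It reaches the last bond before vanishing with probability at least $1-1/\theta$, and takes $O(L)$ steps in expectation. So in the modified chain it arrives without accident with probability at least $c$.

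The two chains have the same total jump rates. The likelihood ratio of the original chain to the modified one gains a factor $\theta^{-1}$ at each forward step and $\theta$ at each backward step. Hence in the original chain the same event has probability at least $c\Lambda^{-d}$.

Next, $O(Nr)$ prescribed moves bring all $W_e$ to zero and restore the spins near $\mathcal A$. They have probability $\exp(-O(L^{3/5}\log L))$. In case (ii), flipping the last spin of $S$ now finishes the excursion.

*Step 3: turning segments negative.* In case (iii), let the last bond of the cable flip its rim edge, let the inlet flip a spin of $S$, and let the pin restore the rim edge. In case (i), let each clash flip its spin in the chosen segment; distinct clashes choose distinct segments. Enlarge each new negative spin to a block of $3r$ negative spins. This takes $O(Nr)$ moves. No state visited since the excursion began is clean.

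Let $Z$ consist of the segments that should stay positive, the middle spins of the new blocks, and the midpoints of the negative segments other than cables. Every positive spin outside $Z$ has distance at least $r$ from $Z$. So does every joint that bounds no positive segment of $Z$. By Propositions 4 and 5, w.h.p. no spin of $Z$ flips before the next clean state. In that state, the spins of $Z$ determine the signs of all segments. ◇

## 8 Connection with rule processes

**Definition 8.** A clean state is *resting* if it has no clash and all its conflicts are battery joints. In a resting state a literal $\ell$ is *true* if $M_\ell$ is negative, or equivalently if $Y_\ell$ is positive. A battery $B$ is *true* if $J_B$ is a conflict.

In a resting state exactly one literal of each variable is true, and every false signal has exactly one positive store. The state is balanced if and only if all batteries are false.

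We group excursions into *stages*. A stage starts from a clean, unbalanced state, and is of one of three kinds.

- If there is a clash, the stage is a single excursion. Put $h=0$.
- Otherwise, if some literal joint is a conflict, put $h=8$. Let $Z$ consist of the positive segments, the free ends of the negative $Y_\ell$, and the midpoints of the negative stores.
- Otherwise put $h=16$. Define $Z$ in the same way, but replace the midpoint of a store by its end farthest from the central or battery joint.

In the last two cases, the stage ends with the first excursion in which a spin of $Z$ flips. Earlier excursions change the sign of no segment.

In these two cases all conflicts before $\tau_Z$ have distance at least $hL-O(1)$ from $Z$. By Propositions 4 and 5, an excursion ends the stage with probability at most $\exp(L^{7/10})\Lambda^{-h}$. Dividing by this bound gives the following, for all three kinds of stage:

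> (4) A transition of Proposition 6 is the net effect of the stage with probability at least $\exp(-2L^{7/10})\Lambda^{h-d}$.

A transition with $d=h$ is always available. For $h=8$, use (ii) on some $Y_\ell$. For $h=16$, use (ii) at a central conflict, or else (iii) from a battery to a positive $Y_\ell$. Hence a stage has expected duration $\lesssim\Lambda^h$.

From any clean state, the following *repair sequence* of $O(N)$ transitions with $d=h$ leads to a resting state. First apply (i), if there are clashes. Then turn $Y_\ell$ positive at every conflict $J_\ell$. Finally, at each central conflict, turn a store of our choice positive and apply (i).

By (4), the repair sequence has probability $\exp(-O(L^{4/5}))$. So a resting state is reached after $\lesssim1$ stages in expectation.

A *round* starts from an unbalanced resting state. It consists of one stage, followed by further stages until the state is resting again. In a stage with $h=16$, a literal joint can be a conflict only after $\tau_Z$, so for expected time $\lesssim1$. We conclude:

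> (5) From any stopping time in a round, the expected remaining time is $\lesssim\Lambda^{16}$. The expected remaining time during which some literal joint is a conflict is $\lesssim\Lambda^8$. The same bounds hold from any clean state until the first resting state.

**Proposition 7.** *The truth values at the ends of rounds form a rule process. Conditionally on the past, each round lasts at least $\Lambda^{15.95}$ with probability $1-o(1)$.*

**Proof.** The last claim is Proposition 4, applied to the first stage with $\tau=\Lambda^{15.95}$. We verify the three conditions of Definition 3.

**(a)** If $\alpha$ is a literal, first turn $Y_\alpha$ negative by (iii), from a true battery. This has probability $\gtrsim1$. Whether $\alpha$ is a literal or a battery, $J_\alpha$ is now a conflict and the cables of the rule have length $(h+j)L$. By (4), the next stage turns the positive store of $\beta$ negative with probability $\gtrsim\Lambda^{-j}$. Follow this with the repair sequence, choosing $M_{\neg\beta}$ if $\beta$ is a literal. The round ends with $\beta$ true.

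**(b)** First let $Z$ be the union of all positive stores. Then $V_Z(0)\lesssim\Lambda^{-12}$. Before $\tau_Z$, the only possible conflicts are the joints $J_\alpha$ of true signals. By Proposition 4, (5) and the table of distances, $\tau_Z$ falls within the round with probability
$$\lesssim\Lambda^{-12}+\Lambda^{8-12}+\Lambda^{16-20}\lesssim\Lambda^{-4}.$$
Apply (5) at time $\tau_Z$. For a false signal $\alpha$, the joint $J_\alpha$ is a conflict for expected time $\lesssim\Lambda^4$ if $\alpha$ is a literal, and $\lesssim\Lambda^{12}$ if $\alpha$ is a battery.

Now let $Z$ be the positive store of $\beta$. One of its spins must flip if $\beta$ is to become true. Up to $\lesssim$, the terms in Proposition 4 are:

- $\Lambda^{-12}$ from $V_Z(0)$;
- $\Lambda^{-j}$ from a true signal with a rule of delay $j$ to $\beta$;
- $\Lambda^{8-16}$ or $\Lambda^{16-24}$ from any other true signal;
- $\Lambda^{4-12}$ or $\Lambda^{12-20}$ from a false signal;
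- $\Lambda^{16-24}$ from a central joint.

This proves (b).

**(c)** The lower bound follows from (4), using (ii) on a segment of the battery. For the upper bound, let $Z$ be the two free ends of its fan. One of them must flip if the battery is to become false. We have $V_Z(0)\lesssim\Lambda^{-12}$. By (5), from any stopping time to the end of the round,
$$E\int\varphi_Z\,dt\lesssim\Lambda^{16-(16+k)}+\Lambda^{8-16}+\Lambda^{16-24}\lesssim\Lambda^{-k}.\tag{6}$$
Proposition 4 gives the upper bound.

It remains to treat $B_1$ and $B_2$ together. Let $Z_i,V_i,\varphi_i$ be the objects just considered for $B_i$. No terms are deleted from $V_i$. So $\mathcal LV_i\le\varphi_i$ at all times, and $V_i\ge1$ whenever a spin of $Z_i$ is positive.

By (6) and optional stopping, $V_1$ reaches $\Lambda^{-3}$ during the round with probability $\lesssim\Lambda^{-4}$. Split the round at that moment and use $V_1\le L^C$. This gives
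$$E\int V_1\varphi_2\,dt\lesssim\Lambda^{-3-7}+\Lambda^{-4-7},$$
and the same holds with the indices exchanged.

The distance between $Z_1$ and $Z_2$ is at least $(7+12+7)L-O(1)$. So the product of the changes of $V_1$ and $V_2$ in any one move is $\lesssim\Lambda^{-26}$. Therefore
$$\mathcal L(V_1V_2)\le V_1\varphi_2+V_2\varphi_1+\varepsilon,\qquad\text{where }\varepsilon\lesssim\Lambda^{-26}.$$
Let $\tau$ be the first flip in $Z_1\cup Z_2$, or the end of the round if that comes first. With (5) we get $E[V_1(\tau)V_2(\tau)]\lesssim\Lambda^{-10}$.

Suppose a spin of $Z_1$ flips at $\tau$. Then $V_1(\tau)\ge1$, and a spin of $Z_2$ flips later in the round with conditional probability $\lesssim V_2(\tau)+\Lambda^{-7}$. The other order is symmetric. So both batteries expire with probability $\lesssim\Lambda^{-10}+\Lambda^{-14}$. ◇

## 9 Random initial states and the time to social balance

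**Proposition 8.** *From uniformly random signs, w.h.p. the dynamics reaches a resting state with all batteries true within time $\Lambda^{17}$.*

**Proof.** Fix one of the six battery segments and let $\nu=\lceil(\log L)^{1/3}\rceil$. Among its spins at distance between $L$ and $2L$ from the joint, choose $\lfloor L/(4\nu)\rfloor$ blocks of $2\nu+1$ consecutive spins, so that no bond meets two blocks.

Call a block *good* if its spins are initially negative and no bond meeting it rings before time $\nu$. These events are independent, and each has probability $\exp(-O(\nu^2))=L^{-o(1)}$. So w.h.p. there is a good block, and the bond clocks ring at most $L^3$ times before time $\nu$. Condition on such an initial state and such bond clocks up to time $\nu$. Let $s$ be the middle spin of a good block.

Take $\mu$ and $\kappa$ of order $1/K$, as Propositions 2 and 3 allow. Let $\lambda=\sqrt\theta$ and $f=\lambda^{-\mathrm{dist}(\cdot,s)}$. Then $W_e(0)=O(K)$ for every pin, and (1) gives
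$$E[W_e(\nu)]\le CK\exp(-c\nu)+L^3.$$
Since $\sum_bf(b)=O(1)$ and the block is still negative at time $\nu$,
$$E[V_f(\nu)]\le C\big(\lambda^{-\nu}+\exp(-c\nu)+L^3/K\big)=o(1).$$
By Proposition 5, from time $\nu$ to the next clean state the conflicts contribute $O(N\lambda^{-L}\exp(L^{1/4}))=o(1)$ in expectation to the integral of (3). Hence w.h.p. $V_f$ stays below 1 during this period, and $s$ stays negative.

Thus w.h.p. all six battery segments are negative in this clean state. By (5), a resting state follows in expected time $\lesssim\Lambda^{16}$. The estimate (6) applies to this period as well, so a battery expires during it with probability $\lesssim\Lambda^{-5}$. ◇

**Proof of Theorem 1.** Reduce $z$ to a tape of $n$ cells and build $G$ and $G'$. This takes polynomial time. Let $e$ be a spin of $M_{\mathrm{acc}}$ in $G$. By Propositions 7 and 8, Proposition 1 applies to both networks. On $G$ it shows that w.h.p. $e$ ends up negative exactly when the machine accepts.

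Suppose the machine rejects. Then w.h.p. $G'$ is balanced within $\Lambda^{7.1}$ rounds. By (5), these rounds take expected time $\lesssim\Lambda^{23.1}$. The total jump rate is at most $L^C$, so $T(G')\le\Lambda^{23.2}$ w.h.p.

Suppose the machine accepts. Then w.h.p. there are at least $\Lambda^{7.5}$ rounds, and by Proposition 7 at least half of the first $\Lambda^{7.5}$ last $\Lambda^{15.95}$ or longer. The jump rate is at least one until balance, so $T(G')\ge\Lambda^{23.4}$ w.h.p.

All these events are decided before time $\Lambda^{30}$. They therefore also hold w.h.p. for the dynamics without suppressed moves.

Finally, fix a rational $a$ with $23.2\log_2\theta<a<23.3\log_2\theta$, and put $t=2^{\lceil aL\rceil}$. Since $m=O(L^{12})$, for large $n$ we have $\Lambda^{23.2}\le t$ and $2^{m^{1/13}}t\le\Lambda^{23.4}$. ◇

## 10 Application to 3-XOR SAT

**Definition 9.** For $\eta>0$, the algorithm *RandomWalk*$(\eta)$ starts from a uniformly random assignment to a 3-XOR-SAT formula. While some equation is violated, it picks one uniformly and flips one of its three variables. This variable is chosen with weight $\eta$ if its current value is 0, and with weight 1 otherwise.

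The case $\eta=1$ is the algorithm analyzed in [12, 13].

**Theorem 3.** *Fix a positive rational $\eta\ne1$. For satisfiable 3-XOR-SAT formulas, the analogues of OUTCOME (the value of a given variable in the solution returned) and TIME (with $m$ the number of variables) for RandomWalk$(\eta)$ are PSPACE-complete. This holds even if no two equations share two variables.*

**Proof.** Membership follows as in Theorem 2, since each step moves towards a fixed solution with probability bounded away from zero.

Let $\eta>1$. Given a graph, introduce a variable for each edge, with value 1 meaning negative. Introduce the equation $x\oplus y\oplus w=0$ for each triangle $\{x,y,w\}$. On this formula RandomWalk$(\eta)$ is the triad dynamics with $p=1/(1+2\eta)<1/3$, so Theorem 1 applies. For $\eta<1$, complement all variables, which replaces $\eta$ by $1/\eta$. ◇

These formulas have variables that occur in only one equation, so they are not reduced in the sense of [12].

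## 11 Conclusions

For $p<1/3$, the topology of a social network can force the triad dynamics to perform any polynomial-space computation before it reaches balance. Efficient structural descriptions of its outcome or typical convergence time must therefore restrict the network, and bounding the treewidth is not enough.

The main open case is $1/3\le p<1/2$. Our construction needs books that hold an edge negative, and the potential of Section 6 exists only for $p<1/3$. The value $p=1/3$ is of particular interest, because the updates are then linear over $\mathbf Z_2$ and the dynamics is the unbiased RandomWalk algorithm.

It would also be interesting to prove hardness for networks of bounded degree, and for the worst-case expected time $\tau_{SB}$ of [12]. Our results concern the typical time from a random start.

## References

[1] T. Antal, P. L. Krapivsky, S. Redner. Dynamics of social balance on networks. *Phys. Rev. E* 72 (2005), 036121.

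[2] F. Barahona. On the computational complexity of Ising spin glass models. *J. Phys. A* 15 (1982).

[3] C. Barrett, H. Hunt, M. Marathe, S. Ravi, D. Rosenkrantz, R. Stearns. Complexity of reachability problems for finite discrete dynamical systems. *J. Comput. Syst. Sci.* 72 (2006).

[4] N. Bhatnagar, A. Bogdanov, E. Mossel. The computational complexity of estimating MCMC convergence time. *RANDOM*, 2011.

[5] K. Chatterjee, J. Svoboda, Đ. Žikelić, A. Pavlogiannis, J. Tkadlec. Social balance on networks: local minima and best edge dynamics. arXiv:2210.02394.

[6] D. Chistikov, G. Lisowski, M. Paterson, P. Turrini. Convergence of opinion diffusion is PSPACE-complete. arXiv:1912.09864.

[7] J. Fearnley, R. Savani. The complexity of the simplex method. *STOC*, 2015.

[8] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[9] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14 (1982).

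[10] F. Heider. *The Psychology of Interpersonal Relations*. Wiley, 1958.

[11] R. Ibsen-Jensen, K. Chatterjee, M. Nowak. Computational complexity of ecological and evolutionary spatial dynamics. *PNAS* 112 (2015).

[12] G. Istrate. On the dynamics of Social Balance on general networks (with an application to XOR-SAT). arXiv:0811.0381.

[13] G. Istrate, C. Bonchiş, M. Marin. Interactive particle systems on hypergraphs, drift analysis and the WalkSAT algorithm. arXiv:1909.12353.

[14] F. Radicchi, D. Vilone, S. Yoon, H. Meyer-Ortmanns. Reducing frustration in spin systems: social balance as an XOR-SAT problem. arXiv:physics/0608031.

[15] T. Williams, R. Bjerknes. Stochastic model for abnormal clone spread through epithelial basal layer. *Nature* 236 (1972).
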